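# Generic Existence and Abundance of Local Minimizers in Nonconvex Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without convexity a smooth optimal control problem can fail to have a solution, and the failure can persist under all small smooth perturbations of the cost. We show that local minimizers generically exist all the same. The problems have a fixed initial state, a compact control set given by constraints with independent gradients, and terminal constraints that are either absent or controllable along the relaxed solutions. For a residual set of $C^\infty$ integrands, the infimum is approached by ordinary controls that solve the first-order system exactly and are strict minimizers in a tube of positive, time-dependent radius. Under a pointwise coercivity assumption, and without genericity, it is approached by local minimizers in $L^\infty$. For the residual set of integrands, the number of nearly optimal, mutually separated local minimizers of the Euler discretization grows at an exponential rate equal to the Shannon entropy of the relaxed solution. This rate vanishes exactly when an optimal control exists.

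**Key Words.** Existence without convexity, Local minimizers, Relaxed controls, Genericity, Euler discretization, Entropy.

**AMS Classification.** 49J15, 49J45, 49K40, 49M25.

## 1. Introduction

This paper is concerned with a question that precedes the local theory of nonlinear control: are there any local minimizers? Dontchev, Hager, Poore, and Yang [8] show that, under independence, controllability, and coercivity assumptions, a solution of the first-order system is a strict local minimizer in $L^\infty$, is Lipschitz stable, and attracts sequential quadratic programming. They need no convexity, but the solution is taken as given. General existence theorems, on the other hand, require convexity or a special structure such as linearity in the state [6], [14]. Otherwise minimizing sequences may oscillate, and their limits are relaxed controls [17].

Ekeland's principle [9] gives ordinary controls that satisfy the optimality conditions approximately. Ioffe and Zaslavski [10] and Zaslavski [18] prove generic existence of global minimizers without convexity, in much coarser topologies on the integrand than ours. Example 1 below shows that no such result holds in the $C^\infty$ topology. The closest precedent for our results is the work of Ball, Holmes, James, Pego, and Swart [2], who find a large family of stable equilibria for a particular double-well functional whose infimum is not attained.

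In Section 2 we prove an abstract existence theorem. The control is forced to switch rapidly among the wells of the Hamiltonian, and the problem is solved again with the switching frozen. The new solution may oscillate inside a well, so the construction is repeated indefinitely. Each repetition leaves behind a local minimizer of the Hamiltonian. If there are only finitely many of these, the process stops at almost every time. The limit is an ordinary control that is optimal in a tube whose radius depends on time, a notion of local minimum in the spirit of Clarke [7]. Minimizing under an artificial constraint and then showing it to be inactive is a familiar device (see Kohn and Sternberg [12]). The use of the variance to keep a weak limit ordinary comes from the theory of differential inclusions (see Cellina [5] and Bressan [3]).

Section 3 applies this theorem to control problems with independent control constraints and controllable terminal constraints. Section 4 shows that its remaining hypotheses hold for a residual set of $C^\infty$ integrands, by an argument of Mañé [13] and a theorem of Tougeron [16]. This gives the main result, Theorem 3. Two examples show that "local" cannot be replaced by "global," nor "generic" by "every."

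In Section 5 we obtain a constant radius, with no genericity, when the minimizers of the Hamiltonian along the relaxed solutions are nondegenerate. Under an additional integral coercivity condition, these local minimizers satisfy all the hypotheses of [8]. The stability and convergence theory of [8] then applies along a minimizing sequence, even if there is no optimal control. We do not know whether a constant radius can be achieved for generic integrands.

Section 6 counts local minimizers of the Euler discretization. Spurious local minimizers of discrete-time control problems are studied in [11], and the coding of equilibria by sequences of wells goes back at least to Aubry and Abramovici [1]. Under hypotheses that hold in the generic setting of Theorem 3, we determine the exact exponential growth rate near the optimal value.

## 2. An Abstract Existence Theorem

Let $U\subset R^m$ be compact and nonempty. A *relaxed control* is a probability measure $\pi=dt\otimes\pi_t$ on $[0,1]\times U$ whose first marginal is Lebesgue measure. An ordinary control $u$ is identified with $\pi_t=\delta_{u(t)}$. We use the following standard facts [17]. The set $Y$ of relaxed controls is compact and metrizable in the weak topology, and ordinary controls are dense in it. The integral $\langle h,\pi\rangle$ is continuous in $\pi$ whenever $h$ is bounded, measurable in $t$, and continuous in $u$. We write $\|\cdot\|$ for the total variation norm and $|S|$ for the Lebesgue measure of a set $S$.

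Consider the problem

$$\text{minimize } C(\pi)\qquad\text{subject to}\quad E(\pi)=0,\quad \pi\in Y, \tag{1}$$

where $F=(C,E):Y\to R\times R^d$ is continuous. We assume that (1) is feasible and denote its value by $C_*$.

Let $r:[0,1]\to(0,\infty)$ be measurable. A feasible ordinary control $u$ is a *local minimizer of radius $r$* if $C(u)\le C(\pi)$ for every feasible $\pi$ concentrated on the tube

$$\{(t,v):|v-u(t)|\le r(t)\}.$$

It is *strict* if equality holds only for $\pi=u$. When $r$ is constant, $u$ is in particular a local minimizer in $L^\infty$.

We assume that there is a continuous map $DF$ from $Y$ to the space of continuous functions on $[0,1]\times U$ such that

$$F(\pi')-F(\pi)=\int_0^1\langle DF(\pi+\tau(\pi'-\pi)),\pi'-\pi\rangle\,d\tau. \tag{2}$$

To restore the constraint we use maps $T_s(t,u)\in U$, defined for $s$ near $0$ in $R^d$ and continuous in $(s,t,u)$, with $T_0(t,u)=u$. Let $T_s\pi$ be the image of $\pi$ under $(t,u)\mapsto(t,T_s(t,u))$. We assume that $\nabla_sF(T_s\pi)$ exists and is continuous in $(s,\pi)$.

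Call $\pi$ *controllable* if $\nabla_sE(T_s\pi)$ is invertible at $s=0$. The controllable $\pi$ form an open set, which is all of $Y$ when $d=0$. On this set define $\beta(\pi)\in R^d$ and the Hamiltonian $H_\pi$ by

$$\nabla_s(C+\beta(\pi)^TE)(T_s\pi)\big|_{s=0}=0,\qquad H_\pi=DC(\pi)+\beta(\pi)^TDE(\pi).$$

Both depend continuously on $\pi$.

**Lemma 1.** *Let $\pi$ be feasible and controllable, and let $\pi_j'\to\pi$. For large $j$ there are $s_j\to0$ such that $T_{s_j}\pi_j'$ is feasible. They can be chosen so that, for any feasible $\pi_j\to\pi$,*

$$C(T_{s_j}\pi_j')-C(\pi_j)=\langle H_\pi,\pi_j'-\pi_j\rangle+o(\|\pi_j'-\pi_j\|). \tag{3}$$

*Proof.* The implicit function theorem gives $s_j=O(|E(\pi_j')|)$, and $E(\pi_j')=O(\|\pi_j'-\pi_j\|)$ by (2). Put $L=C+\beta(\pi)^TE$. The left side of (3) equals

$$[L(T_{s_j}\pi_j')-L(\pi_j')]+[L(\pi_j')-L(\pi_j)].$$

The first bracket is $o(|s_j|)$ by the choice of $\beta(\pi)$. By (2), the second has the form of the right side of (3). □

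Since $T_s$ preserves ordinary controls, the infimum over feasible ordinary controls is $C_*$ whenever (1) has a controllable solution.

A *well* is a nonempty intersection of $U$ with a finite union of open balls having rational centers and radii. There are countably many wells, and $U$ is one of them. A well $W$ *traps* a continuous function $h$ if

$$\min_{\overline W}h<\min_{\overline W\setminus W}h,\qquad\text{where }\min\emptyset=+\infty.$$

In that case $W$ contains a local minimizer of $h$ on $U$, and $W$ traps every function uniformly close to $h$.

A *pattern* $V$ assigns a well $V_I$ to each closed interval $I$ of a finite dyadic partition of $[0,1]$. We write $V(t)=V_I$ for $t$ interior to $I$. Let $Y(V)$ be the compact set of those $\pi$ for which $\pi_t$ is concentrated on $\overline{V(t)}$ almost everywhere. Let $(P_V)$ be problem (1) with $Y$ replaced by $Y(V)$.

The pair $(V,\pi)$ is *interior* if the following hold:

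- $\pi$ is a controllable solution of $(P_V)$.
- $V_I$ traps $H_\pi(t,\cdot)$ for every $I$ and every $t\in I$.
- For almost every $t\in I$, $\pi_t$ is concentrated on the set $M_I(t)$ of minimizers of $H_\pi(t,\cdot)$ over $\overline{V_I}$.

A *cover* of an interior pair consists of a dyadic refinement of the partition and, for each of its intervals $I$, a finite family $\mathcal W_I$ of wells in $V_I$ with disjoint closures. For every $t\in I$, each of these wells must trap $H_\pi(t,\cdot)$, and their union must contain $M_I(t)$. The choice $\mathcal W_I=\{V_I\}$ is allowed.

A sequence of patterns $V_j$ is *adapted* to the cover if, on each $I$, the $V_j$ take values in $\mathcal W_I$ and the indicator of $\{t\in I:V_j(t)=W\}$ converges weakly\* to $t\mapsto\pi_t(W)$ for each $W\in\mathcal W_I$. Adapted sequences exist: divide $I$ into short intervals and share each of them among the wells in approximately the right proportions.

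**Lemma 2.** (a) *If $\pi_*$ is a controllable solution of (1), then $(U,\pi_*)$ is interior.*

(b) *Let $(V,\pi)$ be interior, let $\pi$ be the only solution of $(P_V)$, and let $V_j$ be adapted to a cover. Then $(P_{V_j})$ is solvable for large $j$, any solutions $\pi_j$ converge to $\pi$, and $(V_j,\pi_j)$ is interior for large $j$.*

*Proof.* We begin with (b). For $\delta>0$, the *rim* of a well $W$ is the compact set

$$R(W)=\{u\in\overline W:\operatorname{dist}(u,U\setminus W)\le\delta\}.$$

It decreases to $\overline W\setminus W$ as $\delta\downarrow0$. By compactness we can fix $\delta,\gamma>0$ such that

$$H_\pi(t,u)\ge\min_{\overline W}H_\pi(t,\cdot)+3\gamma\qquad\text{for all } I,\ t\in I,\ W\in\mathcal W_I,\ u\in R(W). \tag{4}$$

Let $b_W(t)$ be a measurable minimizer of $H_\pi(t,\cdot)$ over $\overline W$. By (4), neither $b_W(t)$ nor any point of $M_I(t)$ lies in a rim. For small $s$, $T_s(t,\cdot)$ maps $\overline W\setminus R(W)$ into $W$.

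*Step 1 (Convergence).* Where $V_j(t)=W$, let $\tilde\pi_{j,t}$ be $\pi_t$ conditioned on $W$, or $\delta_{b_W(t)}$ if $\pi_t(W)=0$. Since the sequence is adapted, $\tilde\pi_j\to\pi$. These measures do not charge the rims, so their corrections from Lemma 1 lie in $Y(V_j)$. Hence $(P_{V_j})$ is solvable and $\limsup C(\pi_j)\le C(\pi)$. Since $Y(V_j)\subset Y(V)$, every limit point of $\pi_j$ solves $(P_V)$. Thus $\pi_j\to\pi$.

*Step 2 (The Rims Carry No Mass).* Let $\mu_j$ be the mass that $\pi_j$ gives to the union of the sets $I\times R(W)$, $W\in\mathcal W_I$. This union is closed and $\pi$-null, so $\mu_j\to0$. Obtain $\pi_j'$ from $\pi_j$ by moving, at each time, the mass in $R(W)$ to $b_W(t)$. Then

$$\|\pi_j'-\pi_j\|=2\mu_j,\qquad\langle H_\pi,\pi_j'-\pi_j\rangle\le-3\gamma\mu_j.$$

The correction $T_{s_j}\pi_j'$ lies in $Y(V_j)$. Optimality of $\pi_j$ and (3) give $0\le-3\gamma\mu_j+o(\mu_j)$. Hence $\mu_j=0$ for large $j$.

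*Step 3 (Minimality in the Wells).* Fix $j$ so large that, in addition, $\pi_j$ is controllable and $|H_{\pi_j}-H_\pi|<\gamma$. By (4), each well of the cover traps $H_{\pi_j}(t,\cdot)$. Moreover, a measurable minimizer $b(t)$ of this function over $\overline{V_j(t)}$ avoids the rim. Apply Lemma 1 at $\pi_j$ to the measures $(1-\tau)\pi_j+\tau b$ with $\tau\downarrow0$. The corrections lie in $Y(V_j)$, so $\langle H_{\pi_j},b-\pi_j\rangle\ge0$. Therefore $\pi_{j,t}$ is concentrated on minimizers for almost every $t$.

This proves (b). The last argument, with the single well $U$ and no rim, proves (a). □

The existence theorem uses two assumptions.

**Uniqueness.** For every pattern $V$, problem $(P_V)$ has at most one solution.

**Finiteness.** For every controllable $\pi$ and every $t$, the function $H_\pi(t,\cdot)$ has finitely many local minimizers on $U$.

**Theorem 1.** *Suppose that the Uniqueness and Finiteness Assumptions hold and that the solution $\pi_*$ of (1) is controllable. For every $\varepsilon>0$ there is an ordinary control $u$ with $C(u)<C_*+\varepsilon$ that is a strict local minimizer of some radius. Moreover, $u$ is controllable, and $u(t)$ is a local minimizer of $H_u(t,\cdot)$ on $U$ for almost every $t$.*

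*Proof.* Define the variance

$$\operatorname{Var}(\pi)=\int|v|^2\,d\pi-\int_0^1\Big|\int v\,d\pi_t\Big|^2dt.$$

It is nonnegative and vanishes exactly on ordinary controls. It is upper semicontinuous, since convergence in $Y$ implies weak $L^2$ convergence of the means.

We construct interior pairs $(V_k,\pi_k)$, closed sets $O_k\subset Y$, and numbers $c_k$ such that

$$\pi_k\in\operatorname{int}O_{k-1},\qquad C(\pi_k)<c_{k-1}. \tag{5}$$

Start with $(V_0,\pi_0)=(U,\pi_*)$, $O_{-1}=Y$, and $c_{-1}=C_*+\varepsilon$. Suppose that $(V_k,\pi_k)$ is given, and let $A_k$ be the set of times at which $\pi_{k,t}$ is not a point mass.

*Step 1 (Splitting).* For almost every $t\in A_k$, the set $M_I(t)$ has at least two points. It lies in the relatively open set $V_k(t)$, so its points are local minimizers on $U$ and are finite in number. Surround them individually by wells in $V_k(t)$ with disjoint closures. These wells satisfy the requirements of a cover at time $t$. By continuity they do so on every sufficiently short dyadic interval containing $t$.

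Dyadic intervals are nested or nonoverlapping. We can therefore select finitely many nonoverlapping such intervals whose union $S_k$ satisfies

$$|S_k|\ge\tfrac12|A_k|. \tag{6}$$

Outside $S_k$ keep the single well $V_k(t)$. This defines a cover of $(V_k,\pi_k)$.

*Step 2 (The Next Pair).* Choose a closed neighborhood $O_k\subset O_{k-1}$ of $\pi_k$, of diameter at most $2^{-k}$, such that every $\pi\in O_k$ has the following properties:

(i) $\pi$ is controllable, and each $W\in\mathcal W_I$ of this cover traps $H_\pi(t,\cdot)$ for all $t\in I$.

(ii) $\operatorname{Var}(\pi)\le\operatorname{Var}(\pi_k)+2^{-k}$.

By Uniqueness and compactness there is $c_k\in(C(\pi_k),c_{k-1})$ such that

$$\pi\in Y(V_k),\quad E(\pi)=0,\quad C(\pi)\le c_k\quad\Longrightarrow\quad\pi\in\operatorname{int}O_k. \tag{7}$$

Lemma 2 supplies an interior pair $(V_{k+1},\pi_{k+1})$, whose wells belong to the cover, with $C(\pi_{k+1})<c_k$. By (7), it satisfies (5).

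The nested sets $O_k$ have a single common point $\pi_\infty=\lim\pi_k$. It is feasible, lies in every $Y(V_k)$, and satisfies $C(\pi_\infty)\le c_k$ for all $k$.

*Step 3 (Each Time Is Split Finitely Often).* Fix a nondyadic $t$. Whenever $t\in S_k$, the $k$th cover contains a well $W_k\subset V_k(t)$ disjoint from $V_{k+1}(t)$. The sets $V_k(t)$ decrease, so the wells $W_k$ are pairwise disjoint. By (i), each of them contains a local minimizer of the same function $H_{\pi_\infty}(t,\cdot)$. By Finiteness, $t$ belongs to only finitely many $S_k$.

Consequently $V_k(t)$ is eventually equal to a well $V_\infty(t)$, and $|S_k|\to0$ by dominated convergence. By (6) and the boundedness of $U$, $\operatorname{Var}(\pi_k)\to0$. By (ii), $\pi_\infty$ is an ordinary control $u$.

*Step 4 (Local Optimality).* Let $G_k$ be the complement of $\bigcup_{l\ge k}S_l$. These sets increase to a set of full measure. For $l\ge k$ we have $V_l=V_k$ on $G_k$, so

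$$\int_{G_k\times U}\Big[H_{\pi_l}(t,v)-\min_{\overline{V_k(t)}}H_{\pi_l}(t,\cdot)\Big]\,d\pi_l=0.$$

Letting $l\to\infty$, we see that $u(t)$ minimizes $H_u(t,\cdot)$ over $\overline{V_k(t)}$ for almost every $t\in G_k$. This well belongs to the $k$th cover, so it traps $H_u(t,\cdot)$ by (i). Hence $u(t)\in V_\infty(t)$ almost everywhere, and $u(t)$ is a local minimizer on $U$.

Outside a null set, put

$$r(t)=\tfrac12\min\{1,\operatorname{dist}(u(t),U\setminus V_\infty(t))\}>0.$$

A feasible $\pi$ concentrated on the tube of radius $r$ lies in every $Y(V_k)$. If $C(\pi)\le C(u)$, then (7) places $\pi$ in every $O_k$, so $\pi=u$. □

## 3. The Optimal Control Problem

We now turn to the problem

$$\begin{aligned}&\text{minimize}\quad\Psi(x(1))+\int_0^1\varphi(t,x(t),u(t))\,dt\\&\text{subject to}\quad\dot x=f(t,x,u),\quad g(u)\le0\quad\text{a.e.},\\&\qquad\qquad\quad x(0)=x^0,\quad\Phi(x(1))=0,\quad x\in W^{1,\infty},\quad u\in L^\infty,\end{aligned} \tag{8}$$

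where $x(t)\in R^n$ and $\Phi$ takes values in $R^d$. The case $d=0$ is that of a free terminal state. Throughout, the data are of class $C^\infty$, the set $U=\{u:g(u)\le0\}$ is compact and nonempty, and $|f(t,x,u)|\le c(1+|x|)$ for $t\in[0,1]$ and $u\in U$.

Averaging $f$ and $\varphi$ with respect to $\pi_t$ defines the state $x_\pi$, the cost $C(\pi)$, and $E(\pi)=\Phi(x_\pi(1))$. The resulting problem (1) is the *relaxed problem*, which we assume to be feasible. Put

$$H(t,x,u,\lambda)=\varphi+\lambda^Tf,\qquad\hat H=H+\nu^Tg.$$

A variation $v(t,u)\in R^m$ of the points carrying $\pi$ produces the state variation $y$ given by

$$\dot y=\int\big[\nabla_xf(t,x_\pi,u)\,y+\nabla_uf(t,x_\pi,u)\,v(t,u)\big]\,d\pi_t(u),\qquad y(0)=0. \tag{9}$$

The following assumptions are modeled on those of [8].

**Independence.** At each point of $U$, the gradients of the active constraints are linearly independent.

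**Controllability** (at $\pi$)**.** The vectors $\nabla\Phi(x_\pi(1))y(1)$ fill $R^d$ as $v$ ranges over the bounded measurable fields that satisfy $\nabla g^i(u)v(t,u)=0$ whenever $g^i(u)=0$.

Controllability is vacuous for a free terminal state.

**Lemma 3.** *Suppose that Independence holds and that Controllability holds at $\pi_*$. Then (2) holds, and there are maps $T_s$ as in Section 2 for which $\pi_*$ is controllable. We have $H_\pi(t,u)=H(t,x_\pi(t),u,\lambda_\pi(t))$, where*

$$\dot\lambda_\pi^T=-\int\nabla_xH(t,x_\pi,u,\lambda_\pi)\,d\pi_t,\qquad\lambda_\pi(1)^T=\nabla(\Psi+\beta(\pi)^T\Phi)(x_\pi(1)).$$

*Proof.* The state, and the solutions of the linearized and adjoint equations, depend continuously on $\pi$ in the uniform norm. Differentiating the state along a segment in $Y$ and integrating against the adjoint gives (2), together with the stated form of the kernel.

Let $\mathcal X$ be the space of smooth, compactly supported fields $v(t,u)$ such that, for each $i$, $\nabla g^iv=0$ in a neighborhood of $\{g^i=0\}$. It is closed under multiplication by smooth functions. By Independence, the active constraints can be taken as some of the local coordinates near any $u\in U$. Hence the values at $(t,u)$ of the fields in $\mathcal X$ fill the null space of the active gradients.

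Suppose that $\beta$ annihilates $\nabla\Phi\,y(1)$ for all $v\in\mathcal X$. Let $p$ solve the homogeneous adjoint equation of (9) with $p(1)=\nabla\Phi^T\beta$. Then

$$0=\beta^T\nabla\Phi\,y(1)=\int p^T\nabla_uf\,v\,d\pi_*.$$

Multiplying $v$ by smooth functions, we find that the integrand vanishes on the support of $\pi_*$. It therefore vanishes there for every field admitted in the Controllability Assumption, and so $\beta=0$.

Choose $v_1,\dots,v_d\in\mathcal X$ whose images form a basis of $R^d$. Let $T_s(t,\cdot)$ be the time-one flow of $\sum s_iv_i(t,\cdot)$. This flow is smooth and preserves $U$. Differentiating the state equation in $s$ gives the remaining properties. □

If $\pi_*$ is a relaxed solution, Lemma 2(a) shows that the derivative of $C+\beta(\pi_*)^TE$ vanishes along every field in $\mathcal X$. Thus $\beta(\pi_*)$ and $\lambda_{\pi_*}$ do not depend on the choice of the $v_i$.

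**Theorem 2.** *Suppose that Independence and Uniqueness hold, that Controllability holds at the relaxed solution, and that $H(t,x,\cdot,\lambda)$ has finitely many local minimizers on $U$ for every $(t,x,\lambda)$. Then (8) has a minimizing sequence of strict local minimizers, each of some positive measurable radius. Each of them has multipliers $\lambda\in W^{1,\infty}$, $\nu\in L^\infty$, and $\beta\in R^d$ with*

$$\dot\lambda^T=-\nabla_xH,\quad\lambda(1)^T=\nabla(\Psi+\beta^T\Phi),\quad\nabla_u\hat H=0,\quad\nu\ge0,\quad\nu^Tg=0. \tag{10}$$

*Proof.* Apply Theorem 1 and Lemma 3. Since $u(t)$ locally minimizes the Hamiltonian, Independence gives a unique multiplier $\nu(t)$. It is measurable because it is given by a continuous formula for each active set. It is bounded because Independence is uniform on the compact set $U$. □

## 4. Generic Integrands

We now remove the uniqueness and finiteness hypotheses for typical costs. Fix all the data except $\varphi$. Give $C^\infty(R\times R^n\times R^m)$ the topology of uniform convergence of all derivatives on compact sets. This is a Baire space, so its residual subsets are dense.

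**Lemma 4.** *The Uniqueness Assumption holds for a residual set of $\varphi$.*

*Proof.* We follow [13]. Fix a pattern $V$, a monomial $\theta(t,u)$, and an integer $l\ge1$. Consider the set of $\varphi$ for which $(P_V)$ has solutions $\pi,\pi'$ with $|\langle\theta,\pi-\pi'\rangle|\ge1/l$. It is closed, because the feasible set is compact and independent of $\varphi$.

If $\varphi+\tau\theta$ belongs to this set, then the optimal value, a concave function of $\tau$, has two different supergradients at $\tau$. This happens for at most countably many $\tau$, so the set has empty interior. Outside the union of these countably many sets, any two solutions of any $(P_V)$ have the same moments and hence coincide. □

The next lemma uses Tougeron's theorem that nonisolated singularities have infinite codimension ([16]; see also [4, Chapter 13]). We need it in the following form. Given integers $m'\ge1$ and $c$, there are an integer $q$ and an algebraic set $\Sigma$, of codimension greater than $c$ in the space of polynomials of degree at most $q$ on $R^{m'}$, with this property: if the Taylor polynomial of a smooth function at a point lies outside $\Sigma$, then the function has no critical point in a punctured neighborhood of that point.

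**Lemma 5.** *If Independence holds, then, for a residual set of $\varphi$, the function $H(t,x,\cdot,\lambda)$ has finitely many local minimizers on $U$ for every $(t,x,\lambda)$.*

*Proof.* For a set $J$ of constraint indices, let $U_J$ be the manifold of points where $g^i=0$ for $i\in J$ and the gradients of these constraints are independent. Suppose that there are infinitely many local minimizers. Then infinitely many have the same active set $J$. They are critical points of the restriction of $H$ to $U_J$, and they accumulate at a point of $U\cap U_J$. It thus suffices to exclude nonisolated critical points on each $U_J$ of dimension $m'\ge1$.

Take $c=1+2n+m'$ and a chart $u=\psi(w)$ of $U_J$. Add to $\varphi$ a polynomial $p(u)$ of degree at most $q$. Consider the map that sends $(p,t,x,\lambda,w)$ to the Taylor polynomial at $w$ of

$$H(t,x,\psi(\cdot),\lambda)+p(\psi(\cdot)).$$

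It is a submersion, by variation of $p$ alone. The preimage of $\Sigma$ is therefore a finite union of manifolds whose dimension is less than that of the space of $p$. Hence, for almost every $p$, the set $\Sigma$ is avoided for all $(t,x,\lambda,w)$.

Avoiding $\Sigma$ on a compact set of $(t,x,\lambda,w)$ is an open condition on $\varphi$, and we have just shown it to be dense. Intersect over countably many compact sets and charts. □

Combining Theorem 2 with Lemmas 4 and 5 gives the main result.

**Theorem 3.** *Suppose that Independence holds. There is a residual set $\mathcal G$ of $C^\infty$ integrands such that, for $\varphi\in\mathcal G$, the relaxed problem has a unique solution $\pi_*$ and the following is true. If the terminal state is free, or more generally if Controllability holds at $\pi_*$, then (8) has a minimizing sequence of ordinary controls that satisfy (10) and are strict local minimizers, each of some positive measurable radius.*

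In both of the following examples $f=u$, $x^0=0$, $g=|u|^2-4$, $\Psi=0$, the terminal state is free, and

$$\varphi_0=|x|^2+(|u|^2-1)^2.$$

**Example 1.** *For $n=m=1$, no integrand in some neighborhood of $\varphi_0$ admits an optimal control.*

Suppose that $\varphi_j\to\varphi_0$ and that each $\varphi_j$ admits one. The optimal values tend to $0$, so the states and costates tend to $0$ uniformly. For large $j$ and small $(x,\lambda)$, the Hamiltonian has nondegenerate local minimizers $u_\pm(t,x,\lambda)$ near $\pm1$, with values $h_\pm$. By the minimum principle, the control selects one with the smaller value.

Let $\sigma=h_+-h_-$ along the trajectory. Whichever minimizer is selected,

$$\dot\sigma=\partial_t(h_+-h_-)+u_-\,\partial_xh_+-u_+\,\partial_xh_-.$$

As a function of $(t,x,\lambda)$, the right side converges in $C^1$ to its value $-2x(u_+-u_-)$ for $\varphi_0$. Hence $\ddot\sigma=-4u+o(1)$.

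For large $j$ we get $|\ddot\sigma|\ge3$ almost everywhere, so $\{\sigma=0\}$ is null. Also $\ddot\sigma$ has the sign of $\sigma$. Thus $|\sigma|''\ge3$ in the sense of distributions, and $\max|\sigma|\ge3/8$. This contradicts $\sigma\to0$.

**Example 2.** *For $n=m=2$, the integrand $\varphi_0$ has no local minimizer of any radius.*

If $u$ were one, the minimum principle in the tube would make $u(t)$ a local minimizer of $(|v|^2-1)^2+\lambda(t)^Tv$ on $U$, where $\dot\lambda=-2x$ and $\lambda(1)=0$. The origin is never such a minimizer. Rotating $v$ shows that $\lambda^Tu\le0$. Therefore

$$0=\int_0^1\frac{d}{dt}(\lambda^Tx)\,dt\le-2\int_0^1|x|^2\,dt.$$

So $x=0$ and $u=0$, a contradiction.

## 5. Stable Local Minimizers

In this section a constant radius is obtained from second-order conditions, without uniqueness or genericity. Let $\pi$ be a relaxed solution at which Controllability holds. For a global minimizer $u$ of $H_\pi(t,\cdot)$ on $U$, let $\nu(t,u)$ be its multiplier. Derivatives of $\hat H$ are evaluated at $(t,x_\pi(t),u,\lambda_\pi(t),\nu(t,u))$.

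**Pointwise Coercivity.** For every $t$ and every global minimizer $u$, the matrix $\nabla^2_{uu}\hat H$ is positive definite on the space of $v$ such that $\nu^i\nabla g^i(u)v=0$ for all $i$.

**Coercivity.** The form

$$B_\pi(v)=\int\begin{pmatrix}y\\v\end{pmatrix}^{T}\nabla^2_{(x,u)}\hat H\begin{pmatrix}y\\v\end{pmatrix}d\pi+y(1)^T\nabla^2(\Psi+\beta^T\Phi)\,y(1),$$

with $y$ given by (9), is positive for every nonzero $v\in L^2(\pi)$ such that $\nabla\Phi\,y(1)=0$ and $\nu^i\nabla g^iv=0$ for all $i$.

**Theorem 4.** *Suppose that Independence holds and that Controllability and Pointwise Coercivity hold at every relaxed solution. Then (8) has a minimizing sequence of local minimizers $u_j$ that satisfy (10) and have a common constant radius.*

*If Coercivity also holds at every relaxed solution, then, for large $j$, $u_j$ satisfies the hypotheses of [8, Theorem 3]. Precisely, there are $\varepsilon,\alpha>0$, independent of $j$, with the following properties:*

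(a) *The gradients of the constraints with $g^i(u_j(t))\ge-\varepsilon$ are uniformly independent, and the linearized terminal constraint is controllable by variations in their null space.*

(b) *$B_{u_j}(v)\ge\alpha\|v\|_{L^2}^2$ whenever $\nabla\Phi\,y(1)=0$ and $\nabla g^iv=0$ wherever $\nu_j^i(t)>\varepsilon$. Here $B_{u_j}$ is formed with the multipliers in (10).*

*Proof.* We use Robinson's theorem [15]: near a Kuhn–Tucker point with independent active gradients that satisfies the strong second-order condition above, each nearby problem has exactly one Kuhn–Tucker point.

Let $\Gamma$ be the compact set of all $(t,x_\pi(t),\lambda_\pi(t),u)$, where $\pi$ is a relaxed solution and $u$ globally minimizes $H_\pi(t,\cdot)$. By compactness there is $r>0$ such that

$$\begin{gathered}\text{if }(t,x,\lambda,u)\text{ is sufficiently near }\Gamma,\text{ then }H(t,x,\cdot,\lambda)\text{ has}\\\text{at most one Kuhn–Tucker point within }2r\text{ of }u.\end{gathered} \tag{11}$$

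*Step 1 (Movable Wells).* Divide $[0,1]$ into $j$ equal intervals $I$ with left endpoints $t_I$. Let $Y_j$ consist of those $\pi$ for which, on each $I$, the support of $\int_I\pi_t\,dt$ has diameter at most $2r$. This set is closed.

A relaxed solution is a limit of step controls on these partitions, and their corrections from Lemma 1 lie in $Y_j$ for large $j$. Hence (1), restricted to $Y_j$, has a solution $\pi_j$, and $C(\pi_j)\to C_*$. Pass to a subsequence converging to a relaxed solution $\pi_*$. Let $K_I$ be the supports associated with $\pi_j$, and put

$$e(t,u)=H_{\pi_*}(t,u)-\min_UH_{\pi_*}(t,\cdot).$$

By Lemma 2(a), $\langle e,\pi_j\rangle\to0$.

*Step 2 (The Diameter Constraint Is Inactive).* For small $\gamma>0$ and large $j$, each set $\{u\in K_I:e(t_I,u)\le2\gamma\}$ has diameter at most $r$. Otherwise a passage to the limit would give two global minimizers at a distance between $r$ and $2r$, contrary to (11).

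Fix such a $\gamma$ and modify $\pi_j$ on each $I$ as follows. If some $b\in K_I$ has $e(t_I,b)\le\gamma$, move to $b$ all the mass where $e(t_I,\cdot)>2\gamma$. If there is no such $b$, move all the mass to a zero of $e(t_I,\cdot)$.

The total moved mass $\mu_j$ tends to $0$, because $\langle e,\pi_j\rangle\to0$. For large $j$, the integral of $H_{\pi_*}$ decreases by at least $\gamma\mu_j/2$. The new supports have diameter at most $r$, so the correction from Lemma 1 lies in $Y_j$. By (3), $\mu_j=0$ for large $j$.

Thus $\operatorname{diam}K_I\le r$. Since $\gamma$ was arbitrary, $e\to0$ uniformly on the sets $I\times K_I$.

*Step 3 (The Control Is Ordinary).* Every relaxed control concentrated within $r/2$ of $K_I$ on each $I$ belongs to $Y_j$. As in Step 3 of Lemma 2, it follows that $\pi_{j,t}$ is concentrated on minimizers of $H_{\pi_j}(t,\cdot)$ over the closed $r/4$-neighborhood of $K_I$ in $U$.

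The points carrying $\pi_{j,t}$ lie in $K_I$, so they are local minimizers on $U$ and hence Kuhn–Tucker points. By Step 2 and (11), there is only one. Therefore $\pi_j$ is an ordinary control $u_j$. It satisfies (10) and is a local minimizer of radius $r/2$.

*Step 4 (Coercivity).* Property (a) follows from the compactness of $U$ and from Lemma 3, since the fields chosen there satisfy $\nabla g^iv=0$ near $\{g^i=0\}$.

Extend $\nu$ from the compact set $\{e=0\}$ to a continuous nonnegative function. By Independence and Step 2, $\nu_j(t)-\nu(t,u_j(t))\to0$ in $L^\infty$. Put

$$P=\sum_i\nu^i(\nabla g^i)^T\nabla g^i,\qquad Q=\nabla^2_{uu}\hat H+\kappa P.$$

By Pointwise Coercivity and compactness, we can fix $\kappa>0$ so that $Q$ is uniformly positive definite near $\{e=0\}$.

Suppose that (b) fails. Along a subsequence there are then $\varepsilon_j\to0$ and unit vectors $v_j\in L^2$, admissible in (b) with $\varepsilon=\varepsilon_j$, such that $\limsup B_{u_j}(v_j)\le0$. Admissibility gives $\int v_j^TPv_j\,d\pi_j\to0$.

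Along a further subsequence, the vector measures $v_j\pi_j$ converge weakly. By the Schwarz inequality, the limit has the form $v\pi_*$ with $v\in L^2(\pi_*)$. For $G=P$ or $G=Q$ we have

$$\liminf\int v_j^TGv_j\,d\pi_j\ge\int v^TGv\,d\pi_*. \tag{12}$$

To see this, integrate $v_j^TGv_j\ge2v_j^TGw-w^TGw$ with $w(t,u)$ continuous, pass to the limit, and let $w$ approach $v$.

The state variations $y_j$ are bounded in $H^1$ and converge uniformly to the solution $y$ of (9). So the terms of $B_{u_j}(v_j)$ that contain $y_j$ converge to the corresponding terms of $B_{\pi_*}(v)$. By (12), $Pv=0$ and $B_{\pi_*}(v)\le0$. Since also $\nabla\Phi\,y(1)=0$, Coercivity gives $v=0$ and $y=0$. But then $\limsup\int v_j^TQv_j\,d\pi_j\le0$, which contradicts $\|v_j\|_{L^2}=1$. □

Under all the hypotheses of Theorem 4, the results of [8] apply to $u_j$ once time is appended as a state. Thus $u_j$ is a strict local minimizer, it is Lipschitz stable in $L^\infty$, and sequential quadratic programming converges to it locally quadratically [8, Theorem 3, Corollary 2, and Theorem 5]. The integrand $\varphi_0$ of Example 1 satisfies these hypotheses, with $\pi_{*,t}=\frac12(\delta_{-1}+\delta_1)$.

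For one class of problems, no assumption on the relaxed solutions is needed.

**Corollary 1.** *Let the terminal state be free, let $f$ be affine in $u$, let $U=\prod[a_i,b_i]$ with $a_i<b_i$, and let $\varphi=\ell(t,x)+\sum\psi_i(u_i)$. Suppose that the zeros of each $\psi_i''$ in $[a_i,b_i]$ are simple and interior. Then (8) has a minimizing sequence of local minimizers in $L^\infty$ with a common radius.*

*Proof.* Describe $U$ by its $2m$ affine constraints. The Hamiltonian separates into functions $\psi_i(u_i)+\sigma_iu_i$. At a minimizer with zero multiplier we have $\psi_i''\ge0$. Equality is excluded at the endpoints by hypothesis, and in the interior because $\psi_i'''\ne0$ there. Hence Pointwise Coercivity holds. □

## 6. Euler Approximations

With $t_l=l/N$, the Euler approximation of (8) is

$$\begin{aligned}&\text{minimize}\quad\Psi(x_N)+\frac1N\sum_{l=0}^{N-1}\varphi(t_l,x_l,u_l)\\&\text{subject to}\quad x_{l+1}=x_l+\tfrac1Nf(t_l,x_l,u_l),\quad u_l\in U,\quad x_0=x^0,\quad\Phi(x_N)=0.\end{aligned} \tag{13}$$

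Let $Z(N,\varepsilon,\eta)$ be the largest number of local minimizers of (13) that have cost at most $C_*+\varepsilon$ and whose controls differ pairwise by more than $\eta$ in the maximum norm. For a probability vector or a finitely supported probability measure $p$, put $\operatorname{Ent}(p)=-\sum p_i\log p_i$.

**Theorem 5.** *Suppose that Independence holds, that the relaxed problem has a unique solution $\pi_*$, and that Controllability holds at $\pi_*$. Suppose also that $H_{\pi_*}(t,\cdot)$ has finitely many global minimizers for every $t$. Then*

$$\lim_{\eta\downarrow0}\ \lim_{\varepsilon\downarrow0}\ \liminf_{N\to\infty}\frac{\log Z(N,\varepsilon,\eta)}N=\int_0^1\operatorname{Ent}(\pi_{*,t})\,dt, \tag{14}$$

*and the same holds with $\limsup$ in place of $\liminf$.*

*If some $H_{\pi_*}(t_0,\cdot)$ has a strict local minimizer that is not global, then there is $\eta>0$ such that $\liminf N^{-1}\log Z(N,\varepsilon,\eta)>0$ for every $\varepsilon>0$.*

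*Proof.* By Lemma 2(a), $\pi_{*,t}$ is finitely supported almost everywhere. Denote the right side of (14) by $S\in[0,\infty]$.

Identify discrete controls with step functions. Extend the cost and constraint of (13) to a map $F_N$ on $Y$ by integrating $f(t_l,x_l,\cdot)$ and $\varphi(t_l,x_l,\cdot)$ against $\pi$ on each step. Put $T_s^N(t,u)=T_s(t_l,u)$ on $[t_l,t_{l+1})$.

By the discrete Gronwall inequality, $F_N$, its kernel in (2), and $\nabla_sF_N(T^N_s\pi)$ converge uniformly to their continuous counterparts. The proof of Lemma 1 therefore applies at $\pi_*$ with $F_N$ and $T^N$ as $N\to\infty$. The corrections preserve step functions.

*Step 1 (Local Minimizers with Prescribed Wells).* At each time, surround the global minimizers of $H_{\pi_*}$ by small wells with disjoint closures. These wells also serve at nearby times. By compactness of $[0,1]$, the pair $(U,\pi_*)$ has covers whose wells have arbitrarily small diameter.

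Fix a cover, with rims as in (4). An *assignment* chooses for each step $l$ a well in $\mathcal W_I$, where $I$ is the interval containing $t_l$ (the right-hand one if there are two). Consider any sequence of assignments, with $N\to\infty$, that is adapted in the sense of Section 2.

Divide each $I$ into $L$ equal blocks. On each block, give the steps assigned to $W$ values in $W\setminus R(W)$ whose distribution approximates that of $\pi_*$ on the product of the block with $W$. Letting $L\to\infty$ slowly enough, we obtain step controls that converge to $\pi_*$. Their corrections are feasible in (13) and remain in the assigned wells.

Hence (13), restricted to the closures of the assigned wells, has solutions of cost at most $C_*+o(1)$. These converge to $\pi_*$ by uniqueness. Step 2 of Lemma 2 now applies, with each value $u_l$ in a rim replaced by $b_W(t_l)$. It shows that for large $N$ no value lies in a rim. The restricted solutions therefore lie in the open wells and are local minimizers of (13).

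*Step 2 (Lower Bound).* Group the steps in each $I$ into blocks of $\lfloor\sqrt N\rfloor$ consecutive steps, and assign the leftover steps in a fixed way. In each block, prescribe the number of steps assigned to $W$ by rounding the block size times the average of $\pi_{*,t}(W)$ over the block. Allow every ordering within each block.

Any sequence of such assignments is adapted. Consequently, given $\varepsilon>0$, all of them yield local minimizers of cost at most $C_*+\varepsilon$ once $N$ is large. Let $\eta$ be less than the distance between any two wells in the same family $\mathcal W_I$. Then different assignments yield minimizers that differ by more than $\eta$. Stirling's formula and the concavity of entropy give

$$\liminf_{N\to\infty}\frac{\log Z(N,\varepsilon,\eta)}N\ge\sum_I\int_I\operatorname{Ent}\big((\pi_{*,t}(W))_{W\in\mathcal W_I}\big)\,dt.$$

As their diameters tend to zero, the wells separate the atoms of $\pi_{*,t}$ for almost every $t$. Fatou's lemma yields the lower bound $S$.

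*Step 3 (Upper Bound).* Given $\eta$, partition $U$ into finitely many cells $D_i$ of diameter at most $\eta$ such that each $[0,1]\times\partial D_i$ is $\pi_*$-null. Controls that differ by more than $\eta$ visit different sequences of cells.

Divide $[0,1]$ into $L$ equal intervals $J$, and let $p_J$ be the probability vector with entries $L\pi_*(J\times D_i)$. By uniqueness and compactness, the feasible controls of (13) with cost at most $C_*+\varepsilon$ lie in any prescribed neighborhood of $\pi_*$ when $\varepsilon$ is small and $N$ is large. Their cell frequencies on $J$ are then as close to $p_J$ as we wish.

There are at most $\exp(k\operatorname{Ent}(p))$ words of length $k$ with frequency vector $p$, and only polynomially many frequency vectors. Hence

$$\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\frac{\log Z(N,\varepsilon,\eta)}N\le\frac1L\sum_J\operatorname{Ent}(p_J).$$

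As $L\to\infty$, the right side tends to $\int_0^1\operatorname{Ent}((\pi_{*,t}(D_i))_i)\,dt\le S$. This proves (14).

*Step 4 (A Nonglobal Well).* Refine a cover, and choose a short interval $I$ containing $t_0$. On $I$, use small wells around the global minimizers at $t_0$, together with a well $W_0$ around the additional strict local minimizer.

For each $N$ fix one assignment from Step 2 that does not use $W_0$ on $I$. Reassign any $\lfloor\theta N\rfloor$ of its steps in $I$ to $W_0$. Every sequence obtained in this way with $\theta\to0$ and $N\to\infty$ is adapted.

By Step 1, for each $\varepsilon>0$ there is therefore a $\theta\in(0,|I|/2)$ such that, for all large $N$, every reassignment yields a local minimizer of cost at most $C_*+\varepsilon$. These minimizers are separated as in Step 2, and the number of reassignments grows exponentially in $N$. □

**Corollary 2.** *Suppose that Independence holds, that $\varphi$ belongs to the residual set given by Lemmas 4 and 5, and that Controllability holds at the relaxed solution. Then (14) holds, and its value is zero if and only if (8) has an optimal control. If there is no optimal control, there is $c>0$ such that, for every $\varepsilon>0$ and all large $N$, problem (13) has at least $e^{cN}$ local minimizers of cost at most $C_*+\varepsilon$.*

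*Proof.* Lemmas 4 and 5 give the remaining hypotheses of Theorem 5. By Lemma 1 the infimum of (8) is $C_*$. So an optimal control exists exactly when the unique relaxed solution is ordinary, that is, when $S=0$. If $S>0$, the bound in Step 2 is positive for a sufficiently fine cover and does not depend on $\varepsilon$. □

## References

1. Aubry S, Abramovici G (1990) Chaotic trajectories in the standard map. The concept of anti-integrability. Phys D 43:199–219
2. Ball JM, Holmes PJ, James RD, Pego RL, Swart PJ (1991) On the dynamics of fine structure. J Nonlinear Sci 1:17–70
3. Bressan A (1990) The most likely path of a differential inclusion. J Differential Equations 88:155–174
4. Bröcker T, Lander L (1975) Differentiable Germs and Catastrophes. Cambridge University Press, Cambridge
5. Cellina A (1980) On the differential inclusion $x'\in[-1,+1]$. Atti Accad Naz Lincei Rend Cl Sci Fis Mat Natur 69:1–6
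6. Cellina A, Colombo G (1990) On a classical problem of the calculus of variations without convexity assumptions. Ann Inst H Poincaré Anal Non Linéaire 7:97–106
7. Clarke F (2005) Necessary Conditions in Dynamic Optimization. Mem Amer Math Soc 173, no 816
8. Dontchev AL, Hager WW, Poore AB, Yang B (1995) Optimality, stability, and convergence in nonlinear control. Appl Math Optim 31:297–326
9. Ekeland I (1974) On the variational principle. J Math Anal Appl 47:324–353
10. Ioffe AD, Zaslavski AJ (2000) Variational principles and well-posedness in optimization and calculus of variations. SIAM J Control Optim 38:566–581
11. Kim J, Ding Y, Bi Y, Lavaei J (2024) The landscape of deterministic and stochastic optimal control problems: one-shot optimization versus dynamic programming. arXiv:2409.00655
12. Kohn RV, Sternberg P (1989) Local minimisers and singular perturbations. Proc Roy Soc Edinburgh Sect A 111:69–84
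13. Mañé R (1996) Generic properties and problems of minimizing measures of Lagrangian systems. Nonlinearity 9:273–310
14. Neustadt LW (1963) The existence of optimal controls in the absence of convexity conditions. J Math Anal Appl 7:110–117
15. Robinson SM (1980) Strongly regular generalized equations. Math Oper Res 5:43–62
16. Tougeron JC (1972) Idéaux de Fonctions Différentiables. Springer-Verlag, Berlin
17. Warga J (1972) Optimal Control of Differential and Functional Equations. Academic Press, New York
18. Zaslavski AJ (2000) Generic well-posedness of optimal control problems without convexity assumptions. SIAM J Control Optim 39:250–280
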